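\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\dv}{\delta_{\mathrm{valid}}}
\newcommand{\dpl}{\delta_{\mathrm{pool}}}
\newcommand{\dt}{\delta_{\mathrm{trial}}}

\title{Attaining the efficiency of historical borrowing under strict type I error control in randomized trials with many outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooling historical controls with a randomized trial reduces the required sample size, but inflates type I error if the controls are biased. Prognostic covariate adjustment is safe, but forgoes the gain from pooling. For a single one-sided hypothesis this trade-off cannot be avoided. We show that it can vanish when there are many hypotheses. We require strong familywise error control under arbitrary historical bias, and power for each outcome when the historical data are unbiased. No sparsity is assumed. Let $\lambda$ be the fraction of variance that pooling removes. In the normal model, as multiplicity grows, a valid analysis attains the sample size of the best pooled analysis for every correlation structure if and only if $\lambda\le1/2$. This covers every 1:1 trial. For independent hypotheses the threshold is $\lambda=2/3$, and we determine the smallest detectable effect up to an additive constant, uniformly in the number of hypotheses, the significance level and $\lambda$. With ample historical data, a 1:1 trial asymptotically needs half of the subjects required by prognostic adjustment alone. For independent hypotheses the best design is 2:1 and needs three eighths. We also give a simple rule for moderate numbers of subgroups, and distribution-free confidence bounds that allow heterogeneous effects.
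\end{abstract}

\section{Introduction}

A confirmatory trial should enroll as few subjects as possible while limiting the probability of a false claim. Records of earlier patients under standard-of-care offer an obvious saving. If they are pooled with the control arm of a 1:1 trial, the variance of the estimated effect falls by up to a half. However, any difference between past and present patients then becomes a bias, and type I error is no longer controlled.

Schuler et al.\ \cite{schuler} proposed a safe alternative: train a prognostic model on the historical data and adjust for its predictions. If the predictions have correlation $\rho$ with the outcome, the sample size falls by the factor $1-\rho^2$. Several results suggest that nothing more is available. External data cannot add power under strict error control when a uniformly most powerful test exists \cite{kopp}. A prognostic score does not lower the semiparametric efficiency bound \cite{liao}. Confidence intervals for one effect cannot in general adapt to an unknown external bias \cite{chen}.

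These results concern one effect. As Schuler et al.\ point out, trials usually study many outcomes at many timepoints, and one prognostic model may predict them all. They suggest applying their adjustment to each analysis. Here we show that analyzing the outcomes together yields a second gain, which multiplies the first.

The idea is simplest in a 1:1 trial with constant effects. For each outcome, average the prediction residuals in the treated arm. This estimates the effect with half the variance of the randomized comparison, but with an unknown bias. A simultaneous analysis does not need to know each bias. It only needs a bound on the \emph{largest} estimation error. Whatever the biases are, that error has the same distribution as the largest average residual in the control arm, which is observed. The two maxima differ by an amount that does not grow with the number of outcomes. One number computed from the control arm therefore corrects for both bias and multiplicity.

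The closest earlier work is by Ren et al.\ \cite{ren}. They use external data in a Bayes-optimal permutation test and demonstrate power gains with exact error control. Their test addresses the global null, so it does not say which effects are present. Other approaches assume a bound on the bias \cite{lin}, or study confidence balls \cite{balls} or total squared error \cite{green}. Auxiliary statistics have long been used to weight or screen hypotheses \cite{genovese,cars}; the guarantees below hold for every pattern of effects, including those in which there is nothing to screen out. Our constructions draw on concentration around an estimated expected maximum \cite{arlot}, the use of a mirror-image statistic as a control \cite{barber}, conditional calibration \cite{fithian}, and sparse mixture detection \cite{ingster,donoho}. To our knowledge, the sample size needed for strong familywise error control with untrusted historical controls has not been determined before.

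We make three contributions. First, we find the exact range of designs in which the full gain from pooling is attainable for every correlation structure. Second, we obtain a sharp sample size formula for independent hypotheses under every design. Third, we give an explicit rule with a power formula, and a version of the method that needs neither normality nor constant effects.

\section{Setting and Notation}

A trial assigns $n_1=\pi_1n$ subjects to treatment and $n_0=\pi_0n$ to control. Each subject has covariates $X$ and outcomes $Y\in\mathbb R^K$. A fixed prognostic model $m$ gives residuals $R=Y-m(X)$, which we scale to unit variance. We also have $n'\le\infty$ historical controls that were not used to train $m$. Except in Section \ref{sec:free}, we use the normal model for the three independent average residuals:
\[
\bar R_1\sim N(\mu+\tau,\Sigma/n_1),\qquad
\bar R_0\sim N(\mu,\Sigma/n_0),\qquad
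\bar R'\sim N(\mu-b,\Sigma/n').
\]
This is the usual large-sample approximation under additive effects. The correlation matrix $\Sigma$ is known and may be singular. The effect $\tau$, the historical bias $b$ and the mean $\mu$ are arbitrary vectors. Define
\[
\lambda=\pi_1\frac{n'}{n_0+n'},\qquad r=\sqrt\lambda,\qquad s=\sqrt{1-\lambda},
\]
\[
D=\sqrt{n\pi_0\pi_1}\,(\bar R_1-\bar R_0),\qquad
C=\frac{\bar R_0-\bar R'}{\sqrt{1/n_0+1/n'}},\qquad T=D+rC .
\]
Here $D$ is the vector of prognostically adjusted $z$-statistics, $C$ measures conflict between concurrent and historical controls, and $T$ compares the treated arm with the pooled controls. Write $\theta=\E D$ and $c=\E C$ for the rescaled effect and bias. Since $\operatorname{Cov}(D,C)=-r\Sigma$,
\begin{equation}\label{eq:model}
T=\theta+rc+sZ,\qquad C=c+Z',\qquad D=\theta+sZ-rZ',
\end{equation}
with $Z,Z'$ independent $N(0,\Sigma)$ vectors. Pooling thus removes a fraction $\lambda$ of the variance. The same model with $\Sigma=I$ describes one outcome in $K$ disjoint subgroups that share the same $\lambda$.

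We test $H_k:\theta_k\le0$ for $k=1,\dots,K$. A \emph{procedure} is any possibly randomized rule based on $(T,C)$.\footnote{Nothing is lost by discarding the size-weighted mean of the three samples. It is independent of $(T,C)$, and in a lower bound we may choose $\mu$ to give it mean zero. It is then only a source of randomization.} Fix $\alpha,\beta\in(0,1/2)$. A procedure is \emph{valid} if the probability of rejecting any true hypothesis is at most $\alpha$ for all $\theta$ and all $c$. It \emph{detects} $\delta$ if, when $c=0$, for every $\theta$ and every $k$ with $\theta_k\ge\delta$, it rejects $H_k$ with probability at least $1-\beta$.

We compare the infimum of the detectable $\delta$ over three classes:
\begin{itemize}
\item $\dv$, over all valid procedures;
\item $\dt$, over valid procedures that use only $D$;
\item $\dpl$, over procedures that need to control errors only at $c=0$.
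\end{itemize}
At $c=0$ the vector $C$ is independent noise and $T/s\sim N(\theta/s,\Sigma)$. Hence
\begin{equation}\label{eq:sandwich}
s\,\dt=\dpl\le\dv\le\dt .
\end{equation}
For fixed ratios $n_1:n_0:n'$, the required sample size is proportional to $\delta^2$. We measure multiplicity by $w=\E\max_kZ_k$, which is asymptotic to $\sqrt{2\log K}$ when $\Sigma=I$. We say that \emph{borrowing is free} along a sequence of problems if $\dv/\dpl\to1$.

Throughout, $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$ and $z_p=\bar\Phi^{-1}(p)$.

\section{Control-Calibrated Borrowing}

We borrow by adding $aC$ to $D$, and then subtract an estimate of the largest error that results. For $0\le a\le\min\{r,1/(2r)\}$, let
\begin{equation}\label{eq:L}
\begin{split}
\widehat M(x)&=\E\max_j\bigl(ax_j+\sqrt{1-2ar}\,\xi_j\bigr),\qquad \xi\sim N(0,\Sigma),\\
L_k&=D_k+aC_k-\widehat M(C)-\sqrt{2\log(1/\alpha)} .
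\end{split}
\end{equation}
We reject $H_k$ if $L_k>0$. The choice $a=0$ uses only the trial. The choice $a=r$ is full pooling, and is permitted exactly when $\lambda\le1/2$. In a 1:1 trial with $n'=\infty$ and $a=r$, the first three terms of $L_k$ are proportional to $\bar R_{1k}-\max_j\bar R_{0j}$, once the residuals are centered at their historical means.

\subsection{Statistical Properties}

\subsubsection{Validity Under Arbitrary Bias}

\begin{theorem}\label{thm:valid}
For every $\Sigma$, $\theta$ and $c$, we have $P(L_k\le\theta_k\text{ for all }k)\ge1-\alpha$. Moreover, with $\nu=\sqrt{1-2ar+a^2}$, we have $P(L_k>0)\ge1-\beta$ whenever
\[
\theta_k\ \ge\ \nu w+a\bigl(\max_jc_j-c_k\bigr)+\sqrt{2\log(1/\alpha)}+\sqrt{2\log(1/\beta)} .
\]
\end{theorem}

This is proved in Appendix \ref{app:valid}. The largest permitted $a$ gives $\nu^2=1-\lambda$ for $\lambda\le1/2$, and $\nu^2=1/(4\lambda)$ otherwise. A bias common to all coordinates, such as a shared placebo response across equally sized subgroups, costs nothing. Unequal biases can cost power. To limit that loss, one may take the larger of the bounds for this $a$ and for $a=0$, each at level $\alpha/2$. Only the additive constant changes.

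\subsubsection{Optimality Under Arbitrary Correlation}

Our main result compares valid procedures with all procedures that trust the historical data.

\begin{theorem}\label{thm:main}
Fix $\alpha,\beta\in(0,1/2)$ and $\lambda\in[0,1)$. Borrowing is free along every sequence of correlation matrices with $w\to\infty$ if and only if $\lambda\le1/2$. More precisely:
\begin{enumerate}
\item[(a)] There is a constant $A=A(\alpha,\beta)$ such that $|\dt-w|\le A(1+w^{1/3})$ for every $\Sigma$ and, if $\lambda\le1/2$,
\[
\dpl\le\dv\le\dpl+A(1+w^{1/3}).
\]
The upper bound is attained by \eqref{eq:L} with $a=r$.
\item[(b)] If $\lambda>1/2$, there is a sequence of correlation matrices with $w\to\infty$ and $\liminf\dv/\dpl>1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. By part (a), a 1:1 trial with $n'=\infty$ asymptotically needs half as many subjects as any analysis of $D$ alone. It would need just as many if the control means were known exactly. Part (b) shows that the restriction $\lambda\le1/2$ belongs to the problem itself. Beyond that point, a bias can be too small to detect in $C$ and yet large enough to raise the maximum error of $T$.

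Unequal allocation is still useful there. By Theorems \ref{thm:valid} and \ref{thm:main}(a), a 2:1 trial with $n'=\infty$ asymptotically needs at most $27/64$ of the subjects of a 1:1 trial analyzed with $D$ alone, whatever the correlation structure.

\subsubsection{Sharp Sample Size for Independent Hypotheses}

For independent hypotheses we can solve the problem at every $\lambda$.

\begin{theorem}\label{thm:indep}
Let $\Sigma=I$ and define $\ell>0$ by
\begin{equation}\label{eq:ell}
\ell^2=\max_{u\in[0,1/2]\cup\{1\}}2(1-\lambda u)\log\frac{K^u}{\alpha}.
\end{equation}
Then $|\dv-\ell|\le A(\beta)$ for all $K\ge1$, $\alpha\in(0,1/2)$ and $\lambda\in[0,1)$, where $A(\beta)$ depends only on $\beta$.
\end{theorem}

Appendix \ref{app:indep} gives the proof and an explicit procedure. The term $u=0$ is the cost of one randomized test, and $u=1$ is the cost of a pooled Bonferroni analysis. The other terms are the cost of biases hidden in fewer than $K^u$ coordinates. The range $1/2<u<1$ is absent because an appreciable bias in many more than $\sqrt K$ coordinates can be detected.

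Suppose that the outcomes have variance $\sigma^2$, the unscaled residuals have variance $\sigma^2(1-\rho^2)$, and the target effect is $\tau_*$. The smallest adequate sample size is then
\[
n^\dagger=\frac{\sigma^2(1-\rho^2)}{\pi_0\pi_1\tau_*^2}\bigl(\ell+O(1)\bigr)^2 .
\]
Let $n$ be the size needed by an unadjusted Bonferroni analysis at the same allocation. As $K\to\infty$ with $\alpha$ fixed,
\begin{equation}\label{eq:ratio}
\frac{n^\dagger}{n}\to(1-\rho^2)\max\Bigl\{1-\lambda,\ \frac12-\frac\lambda4\Bigr\}.
\end{equation}
The first factor is that of \cite{schuler}. The second equals the pooled value $1-\lambda$ exactly when $\lambda\le2/3$.

When $n'=\infty$ we have $\lambda=\pi_1$, so $n^\dagger$ is asymptotically proportional to
\[
\max\Bigl\{\frac1{\pi_1},\ \frac1{2\pi_1}+\frac1{4\pi_0}\Bigr\}.
\]
This has its unique minimum $3/2$ at $\pi_1=2/3$. Without borrowing, the corresponding minimum is $4$. Thus 2:1 randomization is asymptotically optimal, and it needs $3/8$ of the subjects required by prognostic adjustment alone.

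\subsubsection{Inference Without Normality or Constant Effects}\label{sec:free}

Consider a 1:1 trial with $N\ge2$ independent subjects per arm, drawn from an arbitrary population. Let $\tau=\E[Y_1-Y_0]$ be the vector of average treatment effects, and let $K\ge2$. Assume only that the residuals, now unscaled, lie in $[-1,1]^K$. Let $\hat v_{1,jk}$ and $\hat v_{0,jk}$ be the unbiased sample variances of the difference between residuals $j$ and $k$ in the two arms. Put $\widehat\Gamma=\max_{j,k}(\hat v_{1,jk}-\hat v_{0,jk})\ge0$, $\varepsilon=\sqrt{\log(2/\alpha)/N}$, and
\[
\tilde L_k=\bar R_{1k}-\max_j\bar R_{0j}-2\varepsilon-\sqrt{\frac{(\widehat\Gamma+16\varepsilon)\log K}{N}}-4\Bigl(\frac{\log K}{N}\Bigr)^{2/3}.
\]

\begin{theorem}\label{thm:free}
For every such population and prognostic model, $P(\tilde L_k\le\tau_k\text{ for all }k)\ge1-\alpha$. Suppose further that the coordinates of $\E[Y_0-m(X)]$ are equal, that $\log^4K=O(N)$, and that the residual covariance matrices of the two arms differ entrywise by $O(1/\log K)$. Then for fixed $\alpha$ and each $k$,
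\[
\tau_k-\tilde L_k=\E\max_j\bigl(\bar R_{1j}-\E\bar R_{1j}\bigr)+O_p(N^{-1/2}).
\]
\end{theorem}

This is proved in Appendix \ref{app:free}. The leading term is, up to $O(N^{-1/2})$, the simultaneous critical value of a single-arm trial with known control means. The additional conditions are used only for this efficiency statement.

\section{Power Analysis}

The additive constants above are too large for those procedures to be competitive at moderate $K$. For independent hypotheses there is a simple rule without such constants. Let $M_k=\max_{j\ne k}C_j$, and reject $H_k$ if
\begin{equation}\label{eq:rule}
\bar\Phi(D_k)\le\alpha\,\Phi\Bigl(D_k+\frac{C_k-M_k}{r}\Bigr).
\end{equation}
The left side is the ordinary $p$-value from prognostic adjustment. For $K=1$ we set $M_1=-\infty$ and recover the ordinary test.

\begin{theorem}\label{thm:rule}
If $\Sigma=I$ and $\lambda>0$, rule \eqref{eq:rule} is valid. If the coordinates of $c$ are equal, it rejects $H_k$ with probability
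\begin{equation}\label{eq:power}
\E\,\Phi\bigl(\theta_k-z_{\alpha\Phi(V)}\bigr),\qquad V=\theta_k+\frac1r\Bigl(s\xi_0-\max_{1\le j<K}\xi_j\Bigr),
\end{equation}
where the $\xi_j$ are independent standard normals. For $\lambda=1/2$ and fixed $\alpha$, the difference between \eqref{eq:power} and the pooled Bonferroni power at $c=0$, namely $\Phi(\sqrt2\theta_k-z_{\alpha/K})$, tends to zero uniformly in $\theta$ as $K\to\infty$.
\end{theorem}

The proof is in Appendix \ref{app:rule}. Table \ref{tab} illustrates the gain, which is additional to the factor $1-\rho^2$.

\begin{table}[h]
\centering
\begin{tabular}{rcccc}
\toprule
$K$ & Bonferroni on $D$ & Rule \eqref{eq:rule} & Pooled Bonferroni (invalid) & Sample size saved by \eqref{eq:rule}\\
\midrule
10 & 3.65 & 3.04 & 2.58 & about 31\%\\
100 & 4.32 & 3.35 & 3.06 & about 40\%\\
1000 & 4.90 & 3.67 & 3.46 & about 44\%\\
\bottomrule
\end{tabular}
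\caption{Effect $\theta_k$ needed for 80\% power at $\alpha=0.025$, $\lambda=1/2$ and $c=0$. The entries for rule \eqref{eq:rule} are approximate and come from a coarse quadrature of \eqref{eq:power}.}
\label{tab}
\end{table}

\section{Discussion}

Strict error control does not confine historical data to the role of a covariate. With many hypotheses, a valid analysis can also exploit the historical outcome levels. In a 1:1 trial it can asymptotically obtain everything that pooling would give. This is consistent with the impossibility result for one hypothesis \cite{kopp}: by \eqref{eq:ell}, every claim still requires the evidence of one randomized test. What the historical data reduce is the cost of multiplicity.

The gain has conditions. Validity holds for every bias, but the full gain needs the biases to be nearly equal on the scale of the trial's standard errors. A trial sized by \eqref{eq:ratio} can be underpowered if they are not. Strong correlation makes $w$ small and leaves little multiplicity to save. Our optimality results concern the normal model with a known common covariance, while Theorem \ref{thm:free} extends validity and the attainable width to bounded outcomes at 1:1 allocation.

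We have not determined the exact value of $\dv/\dpl$ for a given correlated family when $\lambda>1/2$. It would also be useful to have a rule for correlated outcomes with constants as good as those of \eqref{eq:rule}.

\begin{thebibliography}{99}\small
\bibitem{schuler} A. Schuler, D. Walsh, D. Hall, J. Walsh and C. Fisher. Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. arXiv:2012.09935, 2020.
\bibitem{kopp} A. Kopp-Schneider, S. Calderazzo and M. Wiesenfarth. Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. \emph{Biometrical Journal} 62, 2020.
\bibitem{liao} L. D. Liao, E. H{\o}jbjerre-Frandsen, A. E. Hubbard and A. Schuler. Prognostic adjustment with efficient estimators to unbiasedly leverage historical data in randomized trials. arXiv:2305.19180, 2023.
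\bibitem{chen} S. Chen, B. Zhang and T. Ye. Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522, 2021.
\bibitem{ren} B. Ren, F. Ferrari, S. Fortini, S. Ventz and L. Trippa. Leveraging external data for testing experimental therapies with biomarker interactions in randomized clinical trials. arXiv:2506.04128, 2025.
\bibitem{lin} Z. Lin, P. J. Bickel and P. Ding. Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310, 2026.
\bibitem{balls} Honest confidence balls with auxiliary data. arXiv:2612.13856, 2026.
\bibitem{green} E. J. Green and W. E. Strawderman. A James--Stein type estimator for combining unbiased and possibly biased estimators. \emph{J. Amer. Statist. Assoc.} 86, 1991.
\bibitem{genovese} C. R. Genovese, K. Roeder and L. Wasserman. False discovery control with $p$-value weighting. \emph{Biometrika} 93, 2006.
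\bibitem{cars} T. T. Cai, W. Sun and W. Wang. Covariate-assisted ranking and screening for large-scale two-sample inference. \emph{J. R. Stat. Soc. B} 81, 2019.
\bibitem{arlot} S. Arlot, G. Blanchard and E. Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. \emph{Ann. Statist.} 38, 2010.
\bibitem{barber} R. F. Barber and E. J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2015.
\bibitem{fithian} W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 2022.
\bibitem{ingster} Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 1997.
\bibitem{donoho} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 2004.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
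\bibitem{bgn} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 2011.
\bibitem{ov} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{perry} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Ann. Statist.} 46, 2018.
\bibitem{chatterjee} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.
\end{thebibliography}

\appendix
\section{Mathematical Results}

We repeatedly use Gaussian concentration \cite{blm}: if $F$ is a $1$-Lipschitz function of a standard normal vector, then $P(F\ge\E F+x)\le e^{-x^2/2}$ for $x>0$.

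\subsection{Proof of Theorem \ref{thm:valid}}\label{app:valid}

By \eqref{eq:model},
\[
D+aC-\theta=ac+sZ-(r-a)Z'\sim N(ac,\nu^2\Sigma).
\]
The vector $aC+\sqrt{1-2ar}\,\xi$, with $\xi$ independent of $C$, has the same law. Therefore
\[
F=\max_k(D_k+aC_k-\theta_k)-\widehat M(C)
\]
has mean zero for every $c$.

Write $Z=\Sigma^{1/2}g$ and $Z'=\Sigma^{1/2}g'$ with $g,g'$ standard normal. The rows of $\Sigma^{1/2}$ are unit vectors. So $F$ is $s$-Lipschitz in $g$, and its Lipschitz constant in $g'$ is at most $(r-a)+a=r$. As $s^2+r^2=1$, it is $1$-Lipschitz in $(g,g')$. Hence $P(F\ge\sqrt{2\log(1/\alpha)})\le\alpha$, which proves coverage.

For the same reason $L_k$ is $1$-Lipschitz. Since $\E\widehat M(C)\le a\max_jc_j+\nu w$, the condition on $\theta_k$ gives $\E L_k\ge\sqrt{2\log(1/\beta)}$. Concentration for $-L_k$ gives the power statement. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

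Both lower bounds follow from one lemma. A hypothesis chosen independently of the data will usually be rejected if typical effects exceed $\delta$. A valid procedure therefore cannot allow that hypothesis to be true too often.

\begin{lemma}\label{lem:index}
Let $c,Z,Z'$ be independent random vectors with $Z,Z'\sim N(0,\Sigma)$. Suppose the law of $C=c+Z'$ is within total variation distance $\epsilon$ of $N(0,\Sigma)$. Let $J$ be a random index on the same probability space that is independent of $C$. If a valid procedure detects $\delta$, then for all $x>0$ and $v\ge1$,
\[
P\bigl(rc_J+s\sqrt{1-v^{-2}}\,Z_J\ge\delta+2xv\bigr)\le\alpha+\beta+\epsilon+2\bar\Phi(x).
\]
\end{lemma}

\begin{proof}
Put $\kappa=\sqrt{1-v^{-2}}$ and let $U\sim N(0,\Sigma)$ be independent of everything else. Then $Z_*=\kappa Z+U/v$ and $U_*=\kappa U-Z/v$ are independent $N(0,\Sigma)$ vectors. Define
\[
\theta=(\delta+xv)\mathbf 1-rc+s\kappa vU_*,\qquad
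T=\theta+rc+sZ_*=(\delta+xv)\mathbf 1+svU .
\]
The pair $(\theta,c)$ is independent of $(Z_*,Z')$. So, given $(\theta,c)$, the data $(T,C)$ follow \eqref{eq:model}, and a false rejection has probability at most $\alpha$. Also $T$, $C$ and $J$ are mutually independent.

Repeat the construction with $c=0$. This changes the law of $(T,C)$ by at most $\epsilon$ in total variation. In that version $P(\theta_k<\delta)\le\bar\Phi(x)$, so each fixed $H_k$ is retained with probability at most $\beta+\bar\Phi(x)$. In the original version it is therefore retained with probability at most $\beta+\bar\Phi(x)+\epsilon$. By independence the same holds for $H_J$. Hence
\[
P(\theta_J\le0)\le\alpha+\beta+\epsilon+\bar\Phi(x).
\]
Finally, $\theta_J=\delta+xv-rc_J-s\kappa Z_J+s\kappa^2vU_J$ and $U_J\sim N(0,1)$. The event in the lemma together with $U_J\le x$ implies $\theta_J\le0$.
\end{proof}

\paragraph{Part (a).}
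Apply the lemma with $\lambda=0$, $c=0$ and $J=\arg\max_kZ_k$. Choose $x$ so that $\alpha+\beta+3e^{-x^2/2}<1$. Since $P(Z_J\ge w-x)\ge1-e^{-x^2/2}$, we must have
\[
\dt+2xv\ge\sqrt{1-v^{-2}}\,(w-x)\ge w-w/v^2-x .
\]
Taking $v=1+w^{1/3}$ gives $\dt\ge w-A(1+w^{1/3})$. Theorem \ref{thm:valid} with $a=0$ gives $\dt\le w+A$. For $\lambda\le1/2$, the same theorem with $a=r$ gives $\dv\le sw+A$. Now use \eqref{eq:sandwich} and enlarge $A$. \qed

\medskip
For part (b), let $G$ be a $d\times d$ symmetric matrix with density proportional to $\exp(-d\operatorname{tr}G^2/4)$, called a GOE matrix. For unit $u$ we have $u^\top Gu\sim N(0,2/d)$. We use the following known facts, with limits taken as $d\to\infty$.
\begin{enumerate}
\item[(F1)] The extreme eigenvalues of $G$ tend to $\pm2$ in $L^1$. If $\eta>1$ and $y$ is a unit vector independent of $G$, the top unit eigenvector $e$ of $\eta yy^\top+G$ satisfies $\langle e,y\rangle^2\to1-\eta^{-2}$ in probability \cite{bgn}.
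\item[(F2)] For $d\ge3$, any law $Q$ on the unit sphere of $\mathbb R^d$ can be coupled to the uniform law with mean squared distance at most $2\,\mathrm{KL}(Q\,\|\,\mathrm{unif})/(d-2)$ \cite{ov}. The coupling can be chosen measurably in $Q$ \cite[Cor.~5.22]{villani}.
\item[(F3)] The inner product $\zeta$ of two independent uniform unit vectors in $\mathbb R^d$ satisfies $\E e^{t\zeta}\le e^{t^2/(2d)}$ for all real $t$.
\end{enumerate}

Part (i) of the next lemma is a standard second moment calculation \cite{perry}. Part (ii) finds a direction that is independent of the control data and yet is affected by the bias.

\begin{lemma}\label{lem:spike}
Let $0<\gamma<1<\gamma_1$ and $\epsilon>0$. Let $y$ be uniform on the unit sphere and $G,G'$ be GOE matrices, all independent. Put $\mathbf C=\gamma yy^\top+G'$.
\begin{enumerate}
\item[(i)] The likelihood ratio of $\mathbf C$ with respect to the GOE law has second moment at most $(1-\gamma^2)^{-1/2}$ under that law.
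\item[(ii)] There are $\Delta>0$, not depending on $d$, and a uniform unit vector $\tilde u$ independent of $\mathbf C$ such that
\[
P\bigl(\tilde u^\top(\gamma_1yy^\top+G)\tilde u\ge2+\Delta\bigr)\ge1-\epsilon-o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For any law of $y$, the second moment of the likelihood ratio is
\begin{equation}\label{eq:second}
\E\exp\bigl(d\gamma^2\langle y,y'\rangle^2/2\bigr)=\E\exp\bigl(\sqrt d\,\gamma g\langle y,y'\rangle\bigr),
\end{equation}
where $y'$ is an independent copy of $y$ and $g$ is an independent standard normal. For uniform $y$, (F3) bounds this by $\E e^{\gamma^2g^2/2}$, which proves (i).

For (ii), fix $q\in(0,1/2)$, to be chosen below. Put $\eta=(1-q^2)^{-1/2}$ and $S=\eta yy^\top+G$. Let $e$ be the top eigenvector of $S$, signed so that $\langle e,y\rangle\ge0$. Let $y_\perp$ be the normalized component of $e$ orthogonal to $y$, and set $u=qy+\sqrt{1-q^2}\,y_\perp$. By (F1), $\|u-e\|\to0$ in probability. By orthogonal invariance, $(u,y)$ is a uniform pair of unit vectors with inner product $q$. It is independent of $G'$.

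We first bound the mutual information $I(u;\mathbf C)$. Two conditionally independent copies of $y$ given $u$ have inner product $q^2+(1-q^2)\zeta$, with $\zeta$ as in (F3) in dimension $d-1$. For large $d$ we have $d(1-q^2)^2\le d-1$. So the conditional version of \eqref{eq:second} is at most
\[
\E\exp\bigl(\sqrt d\,\gamma q^2g+\gamma^2g^2/2\bigr)
=(1-\gamma^2)^{-1/2}\exp\Bigl\{\frac{d\gamma^2q^4}{2(1-\gamma^2)}\Bigr\}.
\]
Now $I(u;\mathbf C)\le\E\,\mathrm{KL}(P_{\mathbf C|u}\,\|\,\mathrm{GOE})$. By Jensen's inequality this is at most the logarithm of the last display.

Apply (F2) to the conditional law of $u$ given $\mathbf C$. On an enlarged probability space we obtain $\tilde u$ that is uniform given $\mathbf C$, with
\[
\E\|u-\tilde u\|^2\le\frac{2I(u;\mathbf C)}{d-2}\le\frac{q^4}{1-\gamma^2}+o(1).
\]
Let $A_1=\{\epsilon(1-\gamma^2)\}^{-1/2}$. By Markov's inequality, $\|u-\tilde u\|\le A_1q^2$ with probability at least $1-\epsilon-o(1)$.

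The top eigenvalue $\Lambda$ of $S$ is at least $2-o_p(1)$. With probability tending to one, the spectrum of $S$ has diameter at most $6$, and then
\[
\Lambda-\tilde u^\top S\tilde u=(\tilde u-e)^\top(\Lambda I-S)(\tilde u-e)\le6\|\tilde u-e\|^2 .
\]
Take $q$ small enough that $\eta<\gamma_1$ and $A_1q<1$. On the events above,
\[
\tilde u^\top(\gamma_1yy^\top+G)\tilde u
=\tilde u^\top S\tilde u+(\gamma_1-\eta)\langle\tilde u,y\rangle^2
\ge2-6A_1^2q^4+(\gamma_1-\eta)(q-A_1q^2)^2-o_p(1).
\]
As $q\to0$, the gain is asymptotic to $(\gamma_1-1)q^2$ and the loss is $O(q^4)$. A small fixed $q$ proves (ii).
\end{proof}

\paragraph{Part (b).}
Since $\lambda>1/2$, we can choose $\gamma\in(s/r,1)$. Put $\gamma_1=r\gamma/s>1$. Choose $\epsilon,x>0$ with $\alpha+\beta+2\epsilon+2\bar\Phi(x)<1$, and a fixed integer $B\ge\epsilon^{-2}(1-\gamma^2)^{-1/2}$.

Index the hypotheses by tuples $k=(u_1,\dots,u_B)$ from a finite $1/d$-net of the unit sphere. For symmetric matrices $S_1,\dots,S_B$ define
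\[
\mathcal A(S_1,\dots,S_B)_k=\sqrt{\frac d{2B}}\,\sum_{i=1}^Bu_i^\top S_iu_i .
\]
Let $Z=\mathcal A(G_1,\dots,G_B)$ and $Z'=\mathcal A(G_1',\dots,G_B')$ for independent GOE matrices. Their common covariance $\Sigma$ has unit diagonal, and $w\sim\sqrt{2Bd}$ by (F1).

Pick a block $i_0$ and a unit vector $y$ uniformly and independently. Let $c$ be the image under $\mathcal A$ of the tuple with $\gamma yy^\top$ in block $i_0$ and zero elsewhere. Then $C=c+Z'$ is a function of a tuple of matrices whose likelihood ratio is the average of $B$ one-block ratios. These ratios are independent under the GOE law. By Lemma \ref{lem:spike}(i), the $\chi^2$ divergence is at most $(1-\gamma^2)^{-1/2}/B\le\epsilon^2$. So the law of $C$ is within $\epsilon$ of $N(0,\Sigma)$.

In block $i_0$ take the vector $\tilde u$ of Lemma \ref{lem:spike}(ii). In each other block take the top eigenvector of $G_i$, with a random sign. Given $i_0$ and the matrices defining $C$, these $B$ vectors are independent and uniform. Round them to the net to obtain $J$, which is therefore independent of $C$. Rounding changes each quadratic form by $o_p(1)$. With probability at least $1-\epsilon-o(1)$,
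\[
rc_J+sZ_J\ge s\sqrt{\frac d{2B}}\,\bigl(2B+\Delta-o(1)\bigr)=sw\Bigl(1+\frac{\Delta}{2B}-o(1)\Bigr).
\]
Apply Lemma \ref{lem:index} with $v=d^{1/4}$. Both $2xv$ and $Z_J/v^2$ are $o_p(w)$. By our choice of $\epsilon$ and $x$, it follows that $\dv\ge sw\{1+\Delta/(2B)-o(1)\}$. Part (a) gives $\dpl\sim sw$. \qed

\subsection{Proof of Theorem \ref{thm:indep}}\label{app:indep}

All constants in this proof depend only on $\beta$.

\paragraph{Lower bound.}
Suppose a valid procedure detects $\delta$. Then $\delta>0$, because $\alpha<1-\beta$. Choose $\eta>0$ so that $p_0=1-\beta-3\eta-\sqrt{2\eta}>1/2$, and define $x$ by $4\bar\Phi(x)=\eta$. Fix $u\in[0,1/2]\cup\{1\}$. Put $p=1/(1-u)\in[1,2]$ if $u\le1/2$, and $p=1$ if $u=1$. Define
\[
t=\frac{r(1-u)\delta}{1-\lambda u},\qquad
y=\frac{\delta-rt}{s}=\frac{s\delta}{1-\lambda u},\qquad
\epsilon=\eta K^{u-1}e^{-(p-1)t^2/2}.
\]
Direct substitution gives $pt^2+y^2=\delta^2/(1-\lambda u)$. Draw the parameters independently across $k$:
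\[
(\theta_k,c_k)=
\begin{cases}
(\delta,0)&\text{with probability }1-\eta,\\
(rt,0)&\text{with probability }\eta(1-\epsilon),\\
(0,t)&\text{with probability }\eta\epsilon.
\end{cases}
\]
Let $P$ be the resulting law of the data. Let $Q$ be the law when the third type is replaced by the second, so that $c=0$.

If $u=1$ then $t=0$ and $P=Q$. Otherwise, note that the last two types give the same law of $T_k$. So $P$ and $Q$ are images under one Markov kernel of the $K$-fold products of $(1-\epsilon)N(0,1)+\epsilon N(t,1)$ and of $N(0,1)$. Let $W=e^{t\xi-t^2/2}$ with $\xi$ standard normal. For $z\ge-1$ we have $(\sqrt{1+z}-1)^2\le\min\{z^2,|z|\}\le|z|^p$. Subadditivity of squared Hellinger distance gives
\[
\mathrm{TV}(P,Q)^2\le K\,\E|\epsilon(W-1)|^p\le2K\epsilon^pe^{p(p-1)t^2/2}=2\eta^p\le2\eta .
\]

Let $N$ count the rejected hypotheses with $|T_k-\delta|\le sx$ and $|C_k|\le x$. The power requirement, applied to the first type, gives $\E_QN\ge(1-\beta-2\eta)K$. As $N\le K$, we obtain $Q(N\ge\eta K)\ge1-\beta-3\eta$. Hence $P(N\ge\eta K)\ge p_0$.

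Under $P$ the types are independent given the data and the procedure's randomization. Each type has a density for $(T_k,C_k)$ bounded by $1/(2\pi s)$. So each hypothesis counted by $N$ is of the third type, and hence true, with posterior probability at least
\[
q=\eta\epsilon\exp\{-(t+x)^2/2-(y+x)^2/2\}.
\]
Validity implies $\alpha\ge p_0(1-e^{-\eta Kq})$, so $\eta Kq\le\alpha/(p_0-1/2)$. Taking logarithms,
\[
(p-1)t^2+(t+x)^2+(y+x)^2\ge2\log(K^u/\alpha)-A
\]
for a constant $A>0$. By the triangle inequality, the square root of the left side is at most $\delta/\sqrt{1-\lambda u}+\sqrt2x$. Therefore
\[
\delta\ge\sqrt{2(1-\lambda u)\log(K^u/\alpha)}-\sqrt A-\sqrt2x .
\]
Maximizing over $u$ proves the lower bound.

\paragraph{Upper bound.}
Put $\omega=\sqrt{2\log K}$ and choose $x\ge4$ with $\bar\Phi(x)\le\beta/3$. If $\omega<6$, Bonferroni applied to $D$ detects $\sqrt{2\log(K/\alpha)}+x\le\ell+6+x$. So assume $\omega\ge6$. With $\xi$ standard normal, define
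\[
g(z)=\min\{1,K^{-1/2}e^{z^2/4}\},\qquad
U_k=\sum_{j\ne k}\{g(C_j)-\E g(\xi)\},\qquad
v=\sqrt{3(\omega+1)/\beta}.
\]
For a constant $y>0$ chosen below, reject $H_k$ if
\[
T_k>\ell+x+y,\qquad C_k\le x,\qquad U_k\le v .
\]
We have $\E g(\xi)^2=2\omega/(K\sqrt{2\pi})+2\bar\Phi(\omega)\le(\omega+1)/K$. At $c=0$, Chebyshev's inequality gives $P(U_k>v)\le\beta/3$. The procedure therefore detects $\ell+2x+y$. We prove validity in three steps.

\emph{Step 1: large total bias is noticed.} Let $\psi(z)=\E g(z+\xi)-\E g(\xi)$ and $\Psi=\sum_j\psi(c_j)$. Both $g$ and $2g-g^2$ are nondecreasing in the absolute value of their argument, and $|z+\xi|$ stochastically dominates $|\xi|$. So $0\le\psi\le1$ and $\E g(z+\xi)^2\le\E g(\xi)^2+2\psi(z)$. It follows that $\E U_k\ge\Psi-1$ and $\V U_k\le\omega+1+2\Psi$.

If $\Psi>2(v+1)$, Chebyshev's inequality gives $P(U_k\le v)\le4(\omega+1+2\Psi)/\Psi^2$. Otherwise $1+\Psi\le2v+3$. Using $\omega+1\le v^2$, in both cases
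\begin{equation}\label{eq:pass}
P(U_k\le v)\le\frac{4v+16}{1+\Psi}.
\end{equation}

\emph{Step 2: a lower bound on $\psi$.} Define the nonincreasing function
\[
f(t)=\begin{cases}\omega^2/4-t^2/2,&0\le t\le\omega/2,\\(\omega-t)_+^2/2,&t\ge\omega/2.\end{cases}
\]
For every real $z$ we have $\bar\Phi(z-1)\ge\frac13e^{-z_+^2/2}$. This is clear for $z\le1$, and for $z>1$ it follows by integrating the normal density over $[z-1,z]$. Taking $z_0=\min\{2t,\omega\}$,
\[
\E g(t+1+\xi)\ge g(z_0)\bar\Phi(z_0-t-1)\ge\tfrac13e^{-f(t)}.
\]
For $t\ge3$ we have $f(t)\le\omega^2/4-9/2$, so $\E g(\xi)\le\sqrt2e^{-\omega^2/4}\le\frac16e^{-f(t)}$. Thus $\psi(t+1)\ge\frac16e^{-f(t)}$ for $t\ge3$. Since $x\ge4$ and $f$ is nonincreasing,
\begin{equation}\label{eq:psi}
\psi(x+t)\ge\tfrac16e^{-f(t)}\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Step 3: summing the errors.} For a true $H_k$ let $e_k=P(T_k>\ell+x+y,\ C_k\le x)$. If $c_k\le x$, the term $u=1$ in \eqref{eq:ell} gives
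\[
e_k\le\exp\{-(\ell+y)^2/(2s^2)\}\le e^{-\ell y}\alpha/K .
\]
If $c_k=x+t$ with $t>0$, then
\[
e_k\le\exp\Bigl\{-\frac{t^2}2-\frac{(\ell+y-rt)_+^2}{2s^2}\Bigr\}.
\]
With $u=\min\{1/2,(1-t/\omega)_+\}$ we have $f(t)=u\log K-ut^2/\{2(1-u)\}$. By \eqref{eq:psi}, Cauchy--Schwarz and $r^2(1-u)+s^2=1-\lambda u$,
\[
\frac{e_k}{6\psi(c_k)}
\le K^u\exp\Bigl\{-\frac{t^2}{2(1-u)}-\frac{(\ell+y-rt)_+^2}{2s^2}\Bigr\}
\le K^u\exp\Bigl\{-\frac{(\ell+y)^2}{2(1-\lambda u)}\Bigr\}
\le\alpha e^{-\ell y}.
\]
In both cases $e_k\le6\alpha e^{-\ell y}\{1/K+\psi(c_k)\}$. Since $U_k$ is independent of $(T_k,C_k)$, \eqref{eq:pass} bounds the expected number of false rejections by $6(4v+16)e^{-\ell y}\alpha$. The term $u=1/2$ in \eqref{eq:ell} shows that $\ell\ge\omega/2\ge3$. So some $y$ depending only on $\beta$ makes this bound at most $\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:free}}\label{app:free}

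Let $\mu=\E[Y_0-m(X)]$. Write $\bar R_1-\tau=\mu+\bar U$ and $\bar R_0=\mu+\bar V$. Here $\bar U$ and $\bar V$ each average $N$ independent copies of centered vectors $U,V\in[-2,2]^K$. Let $\Gamma=\max_{j,k}\{\V(U_j-U_k)-\V(V_j-V_k)\}\ge0$. We claim that for every $\mu$,
\begin{equation}\label{eq:compare}
\E\max_k(\mu_k+\bar U_k)-\E\max_k(\mu_k+\bar V_k)\le\sqrt{\frac{\Gamma\log K}N}+4\Bigl(\frac{\log K}N\Bigr)^{2/3}.
\end{equation}

We use the smooth maximum, as in \cite{chatterjee}. For $t>0$, the function $F(z)=t^{-1}\log\sum_ke^{t(\mu_k+z_k)}$ exceeds $\max_k(\mu_k+z_k)$ by between $0$ and $t^{-1}\log K$. Its gradient $p$ is a probability vector. Its second derivative in a direction $h$ is $\frac t2\sum_{j,k}p_jp_k(h_j-h_k)^2$. Its third derivative is $t^2$ times the third central moment of $h$ under $p$, so it is at most $16t^2$ in absolute value for $h\in[-2,2]^K$.

Replace the summands of $\bar U$ by those of $\bar V$ one at a time, expanding $F$ around the sum of the other $N-1$ terms. The first-order terms have mean zero. The left side of \eqref{eq:compare} is therefore at most
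\[
\frac{\log K}t+\frac{t\Gamma}{4N}+\frac{16t^2}{3N^2}.
\]
Taking $t=\min\{2\sqrt{N\log K/\Gamma},\ \frac12(N^2\log K)^{1/3}\}$ proves \eqref{eq:compare}.

We now use the bounded differences inequality \cite{blm}. If changing one of the $2N$ subjects changes a statistic by at most $h/N$, then a deviation of $h\varepsilon$ from its mean in a given direction has probability at most $e^{-N\varepsilon^2}=\alpha/2$. Apply this with $h=2$ to $\max_k(\bar R_{1k}-\tau_k)-\max_k\bar R_{0k}$. Apply it with $h=16$ to $\hat v_{1,jk}-\hat v_{0,jk}$, for one pair $(j,k)$ attaining $\Gamma$. The latter constant holds because each sample variance is a $U$-statistic with kernel in $[0,8]$. With probability at least $1-\alpha$, the first statistic is at most its mean plus $2\varepsilon$, and $\Gamma\le\widehat\Gamma+16\varepsilon$. Together with \eqref{eq:compare}, this proves coverage.

Under the additional conditions, a union bound over pairs gives
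\[
\widehat\Gamma=O(1/\log K)+O_p\bigl(\sqrt{\log K/N}\bigr)=O_p(1/\log K).
\]
All three correction terms in $\tilde L_k$ are then $O_p(N^{-1/2})$. The constant vector $\mu$ cancels, and bounded differences gives $\tau_k-\tilde L_k=\E\max_j\bar V_j+O_p(N^{-1/2})$. Applying \eqref{eq:compare} in both directions replaces $\bar V$ by $\bar U$ at a cost of $O(N^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{thm:rule}}\label{app:rule}

Let $E_k=D_k-\theta_k$ and $V_k=E_k+(C_k-M_k)/r$. We have $\operatorname{Cov}(E_k,E_k+C_k/r)=0$, and $M_k$ involves only other coordinates. So the standard normal $E_k$ is independent of $V_k$. If $H_k$ is true then $D_k\le E_k$, and rejection implies $\bar\Phi(E_k)\le\alpha\Phi(V_k)$. This event has probability
\[
\alpha\,\E\Phi(V_k)=\alpha P(E_k<V_k)=\alpha P(C_k>M_k).
\]
The events $\{C_k>M_k\}$ are disjoint. Summing over $k$ proves validity.

If $c$ is constant, $\theta_k+V_k$ is independent of $D_k$ and has the law of $V$. This gives \eqref{eq:power}.

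Finally let $\lambda=1/2$ and $\theta_k=(z_{\alpha/K}+y)/\sqrt2$ for a fixed real $y$. Since $\max_{1\le j<K}\xi_j-z_{\alpha/K}\to0$ in probability,
\[
-V=\sqrt2z_{\alpha/K}-\theta_k-\xi_0+o_p(1)\to\infty\quad\text{in probability}.
\]
Mills' ratio gives $z_{\alpha\bar\Phi(t)}-t\to0$ as $t\to\infty$. So \eqref{eq:power} equals $\E\Phi(\theta_k+V+o_p(1))$, which tends to $\E\Phi(\sqrt2y+\xi_0)=\Phi(y)$. This is the pooled Bonferroni power. The convergence is uniform in $y$, because \eqref{eq:power} is nondecreasing in $y$, takes values in $[0,1]$, and converges to a continuous distribution function. \qed

\end{document}
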